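# Sharp high-dimensional mean testing for heterogeneous populations via linearized logistic likelihoods

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine the detection boundary for testing equality of two high-dimensional means against sparse discriminative alternatives with random locations and signs. The populations are unknown, need not be Gaussian, and may differ from each other under the null hypothesis. For every correlation matrix, the boundary is given by an explicit index. Below it, no test has power, even for Gaussian populations with known covariance matrices. Above it, a linear-time test is consistent, and its size tends to zero under equality of means alone. We assume sub-Weibull tails and a fourth-moment bound. The dimension may be exponential in a power of the sample size, and no eigenvalue, mixing or irrepresentable condition is imposed. The fourth-moment bound can be dropped when the number of active variables is at most the sample size, and this range cannot be enlarged by any power.

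## 1 Introduction

A test for equality of two high-dimensional means should remain valid when the populations differ in other respects, detect signals as weak as any test can, and be cheap to compute. The first two requirements pull in opposite directions. Optimal detection of many weak signals rests on a very small excess in an average over coordinates. This excess can be far smaller than the error of a normal, bootstrap or permutation approximation.

Das, Das and Dutta (2026) approach the problem by regressing the population label on the observations, and they place sparsity on the resulting discriminative direction. We show that for alternatives of this kind all three requirements can be met, whatever the correlation between the variables. The main idea is to replace the logistic density ratio $\exp(\beta_0+\beta x)$ by its linearization $1+\beta x$. The resulting likelihood ratio has null expectation exactly one for every population. Its fluctuations are controlled by a sum of nonnegative terms, and only the order of magnitude of that sum has to be estimated.

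### 1.1 Existing literature

Quadratic tests were developed by Bai and Saranadasa (1996) and Chen and Qin (2010); see Wang (2026) for a recent covariance-weighted version. Maximum-type tests include those of Cai, Liu and Xia (2014) and Xue and Yao (2020). The logistic Lasso test of Das, Das and Dutta (2026) is valid for heterogeneous sub-Weibull populations. Its power analysis requires an irrepresentable condition and a small active set, and its optimality concerns the rate $\sqrt{\log p/n}$ in a Gaussian submodel.

The sharp boundary for independent Gaussian coordinates is due to Ingster (1997) and Donoho and Jin (2004). Hall and Jin (2010) treat covariance matrices with polynomial off-diagonal decay. Arias-Castro, Candès and Plan (2011) and Ingster, Tsybakov and Verzelen (2010) treat regression with weakly correlated or independent predictors. Kotekal and Gao (2021) obtain minimax rates under equicorrelation. All of these works assume Gaussian noise.

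For unknown distributions, Delaigle, Hall and Jin (2011) and Zhong, Chen and Xu (2013) study higher criticism and thresholding tests for independent or mixing coordinates. When $p$ is polynomially larger than $n$, calibration error restricts their thresholds, and part of the Gaussian detection region is lost.

### 1.2 Our contributions

We attach an index $H(\theta)$ to each correlation matrix and each standardized effect size $\theta$. The number of active variables needed for detection is $1/H(\theta)$, up to a factor $p^{o(1)}$. This number suffices for a linear-time test that knows neither the populations nor the alternative (Theorems 2.1 and 2.2). It is necessary even for Gaussian populations with known covariances (Theorem 2.3). In particular, the Ingster–Donoho–Jin boundary is attained for heterogeneous non-Gaussian populations, under arbitrary correlation and in exponential dimension.

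We also identify when heterogeneity has a cost. With marginal tail conditions only, the Gaussian boundary is attainable as long as the number of active variables does not exceed the sample size. Beyond that range it can be unattainable (Theorem 2.4).

Several ingredients are borrowed. Products of factors $1+\lambda x$ are the betting martingales used by Waudby-Smith and Ramdas (2024), and averages of such e-values are studied by Vovk and Wang (2021). Expanding the products gives U-statistics of the kind considered by He, Xu, Wu and Pan (2021). Our martingale calculation follows ideas from directed polymers (Bolthausen, 1989; Carmona and Hu, 2002) and stochastic localization (Eldan, 2013). The Lindeberg argument follows Chatterjee (2005), and identity (A6) is a form of the equality of Jarzynski (1997).

### 1.3 Organization of the paper

Section 2 treats two samples, covering in turn the transformation, the test, its power and its optimality. Section 3 treats several samples. Preliminary lemmas are in Appendix A and the main proofs are in Appendix B. The results are asymptotic, and we report no numerical study.

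## 2 Two-sample mean testing

Let $X_1,\dots,X_{n_1}$ and $Y_1,\dots,Y_{n_2}$ be independent random samples in $\mathbb R^p$, with means $\mu_1,\mu_2$ and covariance matrices $\Sigma_1,\Sigma_2$. We test $H_0:\mu_1=\mu_2$. All quantities may depend on the sample size, and $n=n_1+n_2$.

### 2.1 Transformation to a linearized logistic model

Write $n_k=a_km$ and split each sample into $m$ equal blocks. In a balanced design, take $m=n_1=n_2$. In an unbalanced design, one may choose $m=o(\min(n_1,n_2))$ and discard fewer than $m$ observations from each sample; $n_k$ then denotes the retained size.

Let $D_l$ be the $l$th block mean of the $Y$'s minus the $l$th block mean of the $X$'s. The $D_l$ are iid with mean $\mu_2-\mu_1$ and covariance $\Gamma=\Sigma_1/a_1+\Sigma_2/a_2$. Let $\sigma_j^2=\Gamma_{jj}>0$, let $R$ be the correlation matrix of $D_l$, and put
$$\xi_{lj}=\frac{D_{lj}-\mathbb ED_{lj}}{\sigma_j},\qquad v_j=\frac{\sqrt m\,(\mu_{2j}-\mu_{1j})}{\sigma_j}.$$
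The matrix $R$ is arbitrary and may be singular.

In a logistic model with one active variable, the density ratio is an exponential tilt. Its normalizing constant depends on every cumulant of the population, and the Gaussian value is in general wrong by at least order $1/m$. Near the detection boundary, $s$ active variables change the average likelihood ratio by only about $1/s$, which may be exponentially smaller. A linear tilt of a centered distribution needs no normalizing constant. We therefore work with the products $\prod_l(1\pm\lambda D_{lj})$.

### 2.2 Construction of the test

Let $h=\lfloor m/\log m\rfloor$ and $N=m-6h$. Group the last $6h$ block differences into pairs $(D,D')$, and call the contrasts $(D-D')/\sqrt2$ so obtained $U_1,\dots,U_{3h}$. Define
$$\hat\sigma_j^2=\frac1h\sum_{l\le h}U_{lj}^2,\qquad Z_j^*=\frac1{\sqrt h\,\hat\sigma_j}\sum_{l\le h}U_{lj},\qquad \ell_t(z)=e^{-t^2/2}\cosh(tz).$$
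The test statistic and its squared scale are
$$T(t)=\frac1{2p}\sum_{j=1}^p\sum_{\epsilon=\pm1}\prod_{l=1}^N\Big(1+\frac{\epsilon tD_{lj}}{\sqrt N\hat\sigma_j}\Big),$$
$$\hat Q(t)=\frac1{q^2}\sum_{l,l'\le q}\Big(\frac1p\sum_{j=1}^p\ell_t(Z^*_j)\frac{U_{h+l,j}U_{2h+l',j}}{\hat\sigma_j^2}\Big)^2 .$$
Fix $\delta\in(0,1)$. Let $\mathcal T$ consist of $1$ and the points $k\sqrt{2\log p}/\lceil8/\delta\rceil$, $1\le k\le\lceil8/\delta\rceil$. Put
$$\hat H(t)=f+\max_{u\in\mathcal T,\,u\le t}\hat Q(u)^{1/2}.$$
We reject $H_0$ if
$$\max_j\frac{|\sum_{l\le N}D_{lj}|}{\sqrt N\hat\sigma_j}>2\sqrt{\log p}\qquad\text{or}\qquad T(t)>1+p^\delta\hat H(t)\ \text{ for some }t\in\mathcal T. \tag{1}$$

There are two choices of $(q,f)$. The test $\psi_\delta$ uses $q=\lceil\log m\rceil$ and $f=0$, and takes $O(np/\delta)$ operations. The test $\tilde\psi_\delta$ uses $q=h$ and $f=1/m$, and takes $O(n^2p/\delta)$ operations.

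For constants $\kappa\in(0,2]$ and $C_0$, consider the following conditions.

- **(A.1)** $\max_j\mathbb E\exp(|\xi_{1j}/C_0|^\kappa)\le2$.
- **(A.2)** $m\to\infty$, $m\le p^{C_0}$ and $(\log p)^{1+2/\kappa}=o(m/\log m)$.
- **(A.3)** $\mathbb E\langle u,\xi_1\rangle^4\le C_0(\mathbb E\langle u,\xi_1\rangle^2)^2$ for all $u\in\mathbb R^p$.

Conditions (A.1) and (A.3) follow from the same conditions on the two centered and standardized populations; for (A.1), see Theorem 3.1 of Kuchibhotla and Chakrabortty (2022). Condition (A.3) holds for every linear image of independent standardized variables with bounded fourth moments, so it does not restrict $R$. Condition (A.2) allows $\log p$ to grow like $m^{\kappa/(\kappa+2)}$, up to a logarithmic factor.

**Theorem 2.1.** *Suppose that (A.1) and (A.2) hold and $\mu_1=\mu_2$. Then $\mathbb E\tilde\psi_\delta\to0$. If (A.3) also holds, then $\mathbb E\psi_\delta\to0$.*

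The theorem applies to every sequence of populations satisfying the conditions, so the convergence is uniform over them.

### 2.3 Asymptotic power analysis

The discriminative direction is $\Gamma^{-1}(\mu_2-\mu_1)$. For Gaussian populations with a common covariance, it is proportional to the logistic slope. For other populations we keep this linear definition. In standardized units, the alternative is
$$v=Rb,\qquad b=\theta\sum_{i=1}^s\epsilon_ie_{J_i},\qquad\theta=\sqrt{2r\log p}, \tag{2}$$
where $r\in(0,1]$ is fixed and $e_j$ is the $j$th coordinate vector. Let $\pi$ be the law of $b$ when the locations $J_i\in\{1,\dots,p\}$ and the signs $\epsilon_i$ are independent and uniform.

The vector $b$ has at most $s$ nonzero entries, while $v$ may be dense. For arbitrary $R$, some vectors $b$ must be excluded, because opposite effects on duplicated variables cancel. We exclude a set of vanishing $\pi$-probability.

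For $Z\sim N(0,R)$, define
$$Q_t(z)=\frac1{p^2}\sum_{j,k}R_{jk}^2\,\ell_t(z_j)\ell_t(z_k),\qquad H(\theta)=\max_{0\le t\le\theta}\exp\Big\{\tfrac12\mathbb E\log Q_t(Z)\Big\}. \tag{3}$$
The index $H(\theta)$ depends only on $R$ and $\theta$.

**Theorem 2.2.** *Suppose that (A.2) holds and $sH(\theta)\ge p^{2\delta}$. There are sets $\mathcal B$, depending only on $(R,s,r,\delta,m)$, with $\pi(\mathcal B)\to1$ and the following property. Take any $b\in\mathcal B$ and any populations satisfying (A.1) with correlation matrix $R$ and $v=Rb$.*

*(a) If (A.3) holds, then $\mathbb E\psi_\delta\to1$.*

*(b) If $s\le m$, then $\mathbb E\tilde\psi_\delta\to1$.*

The shapes of the populations may depend on $b$. Part (a) places no upper limit on $s$. The next result compares a general $R$ with the identity matrix.

**Proposition 1.** *Let $\gamma(r)=1/2-r$ for $r\le1/4$ and $\gamma(r)=(1-\sqrt r)^2$ for $1/4<r\le1$. For every $R$,*
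$$H(\theta)\ge\max\big\{\|R\|_F/p,\ p^{-\gamma(r)-o(1)}\big\}.$$
*For $R=I$, we have $H(\theta)=p^{-\gamma(r)+o(1)}$.*

Take $s=\lceil p^{1-\zeta}\rceil$ with $1/2<\zeta<1$. For small $\delta$ and every $R$, Theorem 2.2(a) then applies whenever
$$r>\begin{cases}\zeta-1/2,&\zeta\le3/4,\\(1-\sqrt{1-\zeta})^2,&\zeta>3/4.\end{cases}$$
This is the Ingster–Donoho–Jin boundary. Correlation can enlarge the detection region: if $s\|R\|_F/p$ grows like a power of $p$, every $r>0$ is detected.

### 2.4 Detection boundary and optimality

The condition of Theorem 2.2 is necessary even in a fully specified Gaussian model.

**Theorem 2.3.** *Let the populations be Gaussian with arbitrary known covariance matrices, and let $s$ and $\theta$ be known. Suppose that $p\to\infty$ and $sH(\theta)\le p^{-\delta}$. There are means $\mu_1(b),\mu_2(b)$ satisfying (2) such that every sequence of tests $\phi$ obeys*
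$$\int\mathbb E_b\phi\,d\pi(b)-\mathbb E_0\phi\to0,$$
*where $\mathbb E_0$ refers to $\mu_1=\mu_2=0$.*

Since $\delta$ is arbitrary, the critical number of active variables is $p^{o(1)}/H(\theta)$ for every $R$. At this precision, there is no cost for unknown covariances, non-Gaussian observations, heterogeneity or linear running time.

The last result of this section shows that the restriction $s\le m$ in Theorem 2.2(b) belongs to the problem and not to our test.

**Theorem 2.4.** *Fix $\eta>0$, and let $n_1=n_2=m$, $s=\lceil m^{1+\eta}\rceil$, $p=s^4$ and $r=1/10$. There are Gaussian alternatives of the form (2) with $sH(\theta)\ge m^{\eta/4}$ and the following property. Suppose that a test has asymptotic level $\alpha$, uniformly over all null populations satisfying (A.1) with $\kappa=2$ and a sufficiently large absolute constant $C_0$. Then its $\pi$-average power against these alternatives is at most $\alpha+o(1)$.*

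## 3 An extension to the multi-sample case

Consider a fixed number $K$ of populations with $n_k=a_km$, and let $\bar X_l^{(k)}$ be the block means. For a contrast $c\ne0$ with $\sum_kc_k=0$, put $D_l=\sum_kc_k\bar X^{(k)}_l$. Define $R$, $\xi_l$ and $H$ from these vectors as before, and let $v_j=\sqrt m\,\mathbb ED_{1j}/\sigma_j$. Given a fixed finite family of contrasts, reject if (1) holds for at least one of them.

**Theorem 3.1.** *Consider either version of the test.*

*(a) If $\mu_1=\dots=\mu_K$ and every contrast in the family satisfies the corresponding conditions of Theorem 2.1, the rejection probability tends to zero.*

*(b) If some contrast in the family satisfies the corresponding conditions of Theorem 2.2, it tends to one.*

*(c) The lower bound of Theorem 2.3 holds for each contrast.*

## Appendix A: Preliminary lemmas

We write $A\lesssim B$ if $\mathbb P(A\le p^\eta B)\to1$ for every $\eta>0$, and $A\approx B$ if also $B\lesssim A$. The letter $C$ denotes constants that do not depend on $m$, $p$ or $R$.

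Choose unit vectors $x_j\in\mathbb R^p$ with $\langle x_j,x_k\rangle=R_{jk}$. Let $g\sim N(0,I_p)$ and $Z_j=\langle x_j,g\rangle$. Throughout, $1\le t\le\sqrt{2\log p}$, and
$$L_t(y)=\frac1p\sum_j\ell_t(\langle x_j,y\rangle),\qquad\tau=\tfrac12\mathbb E|L_t(g)-1|.$$
The function $L_t$ is convex. It is the density of $g+t\epsilon_1x_{J_1}$ with respect to the law of $g$. Its second difference is
$$\Delta(y,S)=\frac{L_t(y+S)+L_t(y-S)}2-L_t(y)=\frac1p\sum_j\ell_t(\langle x_j,y\rangle)\{\cosh(t\langle x_j,S\rangle)-1\}.$$

Put $\mathcal F(u)=\frac12\mathbb E\log Q_u(Z)$. Differentiation gives $-u\le\mathcal F'(u)\le\mathbb E\|Z\|_\infty$. Hence, for $0\le u\le\sqrt{2\log p}$,
$$|\mathcal F'(u)|\le\sqrt{2\log(2p)},\qquad H(u)\ge H(0)=\|R\|_F/p\ge p^{-1/2}. \tag{A1}$$

Besides textbook inequalities, we use three results. Here $\epsilon_i$ are independent uniform signs.

- **Kleitman (1970).** If $y_1,\dots,y_k$ have seminorm greater than one, then $\sum\epsilon_iy_i$ lies in a given translate of the closed unit ball with probability at most $2^{-k}\binom k{\lfloor k/2\rfloor}\le(k+1)^{-1/2}$.
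- **Oleszkiewicz (1996).** For real $a_i$, $\mathbb P\{(\sum\epsilon_ia_i)^2\ge\sum a_i^2\}\ge1/10$.
- **Šidák (1967).** $\mathbb P(\|Z\|_\infty\le\lambda)\ge\mathbb P(|Z_1|\le\lambda)^p$.

**Lemma 1.** *Assume (A.1) and (A.2), and let $M=C(\log p)^{1/\kappa}$ with $C$ large. With probability tending to one, for all $j,l$ and $0\le i<i'\le N$,*
$$|\xi_{lj}|\le M,\qquad\Big|\sum_{i<l\le i'}\xi_{lj}\Big|\le C\sqrt{(i'-i)\log p}+CM\log p,$$
$$\Big|\sum_{l\le i'}(\xi_{lj}^2-1)\Big|\le C\sqrt{i'\log p}+CM^2\log p,\qquad\Big|\sum_{l\le N}\xi_{lj}\Big|\le\tfrac32\sqrt{N\log p}.$$
*The first three bounds also hold for the variables $U_{lj}/\sigma_j$. In particular, $\max_j|\hat\sigma_j/\sigma_j-1|\to0$ in probability.*

*Proof.* Clip the variables at $\pm M$. With probability tending to one, no observation changes. First and second moments change by at most $(mp)^{-10}$. Now apply Bernstein's inequality and a union bound, using $m\le p^{C_0}$ and $M^2\log p=o(h)$. For the last bound, the failure probability for each $j$ is at most $p^{-9/8+o(1)}$. ∎

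**Lemma 2** (Universality of positive sums). *Assume (A.1) and (A.2). Let $W=k^{-1/2}\sum_{l\le k}\xi_l$ with $k\ge h$. Let $\varphi(z)=\log\sum_a\omega_ae^{\langle u_a,z\rangle}$ be a finite sum with nonrandom $\omega_a>0$ and $\|u_a\|_1\le C\sqrt{\log p}$. Then*
$$\operatorname{Var}\varphi(Z)\le C\log p,\qquad\varphi(W)=\mathbb E\varphi(Z)+o_P(\log p).$$

*Proof.* The gradient of $\varphi$ is a convex combination of the $u_a$, and $u^\top Ru\le\|u\|_1^2$. The Gaussian Poincaré inequality gives the variance bound.

Let $\chi$ be bounded with three bounded derivatives, and consider $\chi\{(\varphi-\mathbb E\varphi(Z))/\log p\}$. Replace the $\xi_l$ one at a time by independent $N(0,R)$ vectors. Taylor terms of order at most two have equal expectations.

The derivatives of $\varphi$ in a direction $y$ are the cumulants of $\langle u_a,y\rangle$ under the probability weights proportional to $\omega_ae^{\langle u_a,z\rangle}$. So the third derivative of the composite function is at most $C/\log p$ times the weighted mean of $|\langle u_a,y\rangle|^3$.

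Take $y=\xi_l/\sqrt k$. If $\max_a|\langle u_a,y\rangle|\le1$, the weights along the Taylor segment are at most $e^2$ times those at its base point. The latter are independent of $\xi_l$, and $\mathbb E|\langle u_a,y\rangle|^3\le C(\log p/k)^{3/2}$. Otherwise $\|\xi_l\|_\infty\ge\sqrt{k/\log p}/C$, which is of larger order than $(\log p)^{1/\kappa}$. By (A.1), the expectation of $\|\xi_l\|_\infty^3$ over this event is bounded, so the same bound results. The Gaussian vectors also satisfy (A.1).

The total error is therefore at most $C\sqrt{\log p/k}\to0$. Thus $(\varphi(W)-\mathbb E\varphi(Z))/\log p$ has the same limit in law as its Gaussian counterpart, namely zero. ∎

For the next two lemmas, let $a=(j,\epsilon)$ range over $\{1,\dots,p\}\times\{\pm1\}$, and let $\operatorname{av}_a$ denote the average over these $2p$ indices. Put $x_a=\epsilon x_j$ and $\xi_{la}=\epsilon\xi_{lj}$. For constants $\lambda_a=\lambda_j$, define
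$$P_{ia}=\prod_{l\le i}(1+\lambda_a\xi_{la}),\quad A_i=\operatorname{av}_aP_{ia},\quad G_i=\operatorname{av}_a\lambda_aP_{ia}x_a,\quad\Lambda_i=\operatorname{av}_a\lambda_a^2P_{ia}x_ax_a^\top.$$

**Lemma 3** (Martingale bounds). *For every $k>0$ and every nonrandom $S$,*
$$\mathbb E\big[(A_N-1)^2;\ \max_{i<N}\|\Lambda_i\|_F\le k\big]\le N^2k^2,\qquad\mathbb E\big[\langle G_N,S\rangle^2;\ \max_{i<N}\|\Lambda_iS\|\le k\big]\le Nk^2.$$

*Proof.* The processes $A_i$ and $G_i$ are square-integrable martingales with $A_0=1$ and $G_0=0$. Since $\mathbb E\xi_{la}\xi_{la'}=\langle x_a,x_{a'}\rangle$, the increments at time $i+1$ of $A$, $\langle G,S\rangle$ and $G$ have conditional second moments $\|G_i\|^2$, $\|\Lambda_iS\|^2$ and $\|\Lambda_i\|_F^2$, respectively.

Stop at the first $i$ with $\|\Lambda_i\|_F>k$. The stopped $G$ has second moment at most $Nk^2$ at all times. Hence the stopped $A-1$ has second moment at most $N^2k^2$. For the second claim, stop at the first $i$ with $\|\Lambda_iS\|>k$. ∎

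**Lemma 4** (Expansion of the statistic). *Assume (A.1) and (A.2). Let $\lambda_j=tc_j/\sqrt N$, where the $c_j$ are nonrandom and $\max_j|c_j-1|\to0$. Let $S$ be nonrandom, put $w_j=\langle x_j,S\rangle$ and $w_a=\langle x_a,S\rangle$, and suppose that $\|w\|_\infty\le4\sqrt{\log p}$. Define*
$$\Psi(u)=\operatorname{av}_a\prod_{l\le N}\{1+\lambda_a(\xi_{la}+uw_a/\sqrt N)\}.$$
*Then:*

*(a) $|\Psi(0)-1|\lesssim H(t)$;*

*(b) $|\Psi'(0)|\lesssim\{H(t)\|w\|^2/p\}^{1/2}$;*

*(c) if $w\ne0$, then $\Psi(1)-\Psi(0)-\Psi'(0)\gtrsim\exp\mathbb E\log\Delta(g,S)$.*

*Proof.* On the event of Lemma 1, all factors are $1+o(1)$, uniformly in $u\in[0,1]$. Use $|\log(1+x)-x+x^2/2|\le|x|^3$ for $|x|\le1/2$. With $W=N^{-1/2}\sum_{l\le N}\xi_l$, we obtain, uniformly in $i$, $a$ and $u$,
$$\log P_{ia}=\frac t{\sqrt N}\sum_{l\le i}\xi_{la}-\frac{t^2i}{2N}+o(\log p), \tag{A2}$$
$$\log\prod_{l\le N}\{1+\lambda_a(\xi_{la}+uw_a/\sqrt N)\}=t(W_a+uw_a)-\frac{t^2}2+o(\log p). \tag{A3}$$

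(a) On this event, $\|\Lambda_i\|_F^2=\operatorname{av}_{a,a'}\lambda_a^2\lambda_{a'}^2\langle x_a,x_{a'}\rangle^2P_{ia}P_{ia'}$ has nonnegative terms. So (A2) gives
$$N^2\|\Lambda_i\|_F^2\le p^{o(1)}\,Q_{t\sqrt{i/N}}\Big(i^{-1/2}\sum_{l\le i}\xi_l\Big),$$
where the last factor is read as $H(0)^2$ for $i=0$.

Fix an integer $I$. By Lemma 2, the right side is $\lesssim H(t)^2$ at the times $\lfloor kN/I\rfloor$, $0\le k\le I$. By Lemma 1, it changes between consecutive such times by a factor of at most $p^{C/\sqrt I+o(1)}$. Since $I$ is arbitrary,
$$\max_{i\le N}\|\Lambda_i\|_F\lesssim H(t)/N. \tag{A4}$$
As $\Psi(0)=A_N$, Lemma 3 proves (a).

(b) Conditions (A.1) and (A.2) give $1\le\mathbb E|1+\lambda_a\xi_{1a}|\le1+1/N$ for large $m$. Thus $|P_{ia}|$ is a submartingale with mean at most $e$. Doob's inequality, applied to $\operatorname{av}_a\lambda_a^2w_a^2|P_{ia}|$, yields
$$\max_{i\le N}S^\top\Lambda_iS\lesssim\|w\|^2/(Np).$$

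Fix $\eta>0$, and put $k_1=p^\eta H(t)/N$ and $k_2=p^\eta\|w\|^2/(Np)$. Let $\mathcal E$ be the event that all factors $1+\lambda_a\xi_{la}$ lie in $[1/2,3/2]$, and that $\|\Lambda_i\|_F\le k_1$ and $S^\top\Lambda_iS\le k_2$ for all $i$. Then $\mathbb P(\mathcal E)\to1$.

Let a superscript $(l)$ indicate that the $l$th factor is omitted. On $\mathcal E$, we have $0\le\Lambda_i^{(l)}\le2\Lambda_i$ as quadratic forms. Therefore
$$\|\Lambda_i^{(l)}S\|^2\le\|\Lambda_i^{(l)}\|_{\rm op}\,S^\top\Lambda_i^{(l)}S\le4k_1k_2.$$
Lemma 3, applied without the $l$th observation, gives $\mathbb E[\langle G_N^{(l)},S\rangle^2;\mathcal E]\le4Nk_1k_2$. Since $\Psi'(0)=N^{-1/2}\sum_l\langle G_N^{(l)},S\rangle$, Minkowski's inequality gives $\mathbb E[\Psi'(0)^2;\mathcal E]\le4N^2k_1k_2$. This proves (b).

(c) Differentiating each product twice produces $N(N-1)$ terms, all nonnegative on the event of Lemma 1. By (A3),
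$$\Psi''(u)\ge p^{-o(1)}\operatorname{av}_at^2w_a^2\,e^{t(W_a+uw_a)-t^2/2}.$$
Integrating against $1-u$ shows that the remainder in (c) is at least $p^{-o(1)}B(W)$, where
$$B(z)=\operatorname{av}_ae^{tz_a-t^2/2}(e^{tw_a}-1-tw_a),\qquad z_a=\epsilon z_j.$$
Lemma 2 gives $B(W)\approx\exp\mathbb E\log B(Z)$.

Finally, $B(Z)+B(-Z)=2\Delta(g,S)$. The variables $\log B(Z)$ and $\log B(-Z)$ have the same mean and have variance at most $C\log p$. Hence $\mathbb E\log\Delta(g,S)\le\mathbb E\log B(Z)+C\sqrt{\log p}$. ∎

**Lemma 5** (Calibration). *Assume (A.1) and (A.2), and for $\psi_\delta$ assume also (A.3). For each $t\in\mathcal T$,*
$$p^{-\delta/4}H(t)\lesssim\hat H(t)\lesssim H(t)+f.$$

*Proof.* We may rescale so that $\sigma_j=1$. Fix $u\in\mathcal T$ and condition on $U_1,\dots,U_h$. Put $\omega_j=\ell_u(Z_j^*)/(p\hat\sigma_j^2)$ and $\Omega=\operatorname{diag}(\omega_j)$. The conditional mean of $\hat Q(u)$ is $Q^*=\sum_{j,k}R_{jk}^2\omega_j\omega_k$.

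By Lemma 1, replacing $\hat\sigma_j$ by one changes each $\omega_j$ by a factor $p^{o(1)}$. Lemma 2, applied to the $U_l$, then gives $Q^*\approx e^{2\mathcal F(u)}$. With Jensen's inequality, it also gives $\bar\omega:=\sum_j\omega_j\lesssim1$. Markov's inequality yields $\hat Q(u)\lesssim Q^*$, which proves the upper bound.

For independent copies $U,U'$ of $U_1$, put $V=(U^\top\Omega U')^2$ and $V_1=\mathbb E(V\mid U)=U^\top\Omega R\Omega U$. The conditional variance satisfies
$$\operatorname{Var}\hat Q(u)\le2\mathbb EV_1^2/q+\mathbb EV^2/q^2.$$
Under (A.3), we have $\mathbb EV^2\le C\mathbb EV_1^2$. Since $V_1$ is a sum of squared linear forms, (A.3) and Minkowski's inequality give $\mathbb EV_1^2\le CQ^{*2}$. So $\hat Q(u)\ge Q^*/2$ with probability tending to one.

For $\tilde\psi_\delta$, clip the remaining contrasts at $\pm M$ as in Lemma 1. They stay centered by symmetry. The value of $Q^*$ changes by a factor $1+o(1)$, because $Q^*\ge\bar\omega^2/p$. For the clipped variables, $V\le M^4\bar\omega^2$, and Cauchy–Schwarz gives $V_1\le M^2\bar\omega\sqrt{Q^*}$. Hence
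$$\operatorname{Var}\hat Q(u)/Q^{*2}\le2y+y^2,\qquad y=M^2\bar\omega/(h\sqrt{Q^*}).$$
If $y\le1/\log p$, then again $\hat Q(u)\ge Q^*/2$ with probability tending to one. Otherwise $\sqrt{Q^*}\le M^2\bar\omega\log p/h\lesssim1/m=f$.

In all cases, $e^{\mathcal F(u)}\lesssim f+\hat Q(u)^{1/2}$. By (A1), restricting the maximum in (3) to the grid costs a factor of at most $p^{\delta/4+o(1)}$. ∎

**Lemma 6** (The index measures the Gaussian fluctuation). *We have $\mathbb P\{L_t(g)\le1-\tau/2\}\ge1/5$. As $p\to\infty$, $\tau=p^{o(1)}H(t)$. Moreover, if $\nu$ is the exponent conjugate to $\log p$, then $\|L_t(g)-1\|_\nu\le C\tau$ for large $p$.*

*Proof.* By Prékopa's theorem, the distribution function $F$ of the convex function $L_t(g)$ is log-concave. Since $\mathbb EL_t(g)=1$, Jensen's inequality gives $\log F(1)\ge\mathbb E\log F(L_t(g))\ge-1$.

Write $F(1-\tau/2)=aF(1)$; we may assume $a<1$. Log-concavity gives $F(1-u)\le a^{2u/\tau}$ for $u\ge\tau/2$. Therefore
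$$\tau=\int_0^\infty F(1-u)\,du\le\frac\tau2+\frac\tau2\cdot\frac a{\log(1/a)}.$$
This forces $a>0.56$, and $0.56/e>1/5$.

Next, apply Lemma 4(a) with Gaussian $\xi_l$, $c_j=1$ and $m=p^4$. By Lemma 1, the error in (A2) is then $O(1/p)$. Thus $\Psi(0)$ is $1+O_P(1/p)$ times a copy of $L_t(g)$. Using (A1), we get $|L_t(g)-1|\lesssim H(t)$. The first claim now gives $\tau\le p^{o(1)}H(t)$.

For the converse, let $u=\rho t$ with $0<\rho\le1-1/\log p$, and let $g'$ be an independent copy of $g$. Then $L_u(y)=\mathbb EL_t(\rho y+\sqrt{1-\rho^2}g')$. Gaussian integration by parts gives
$$\nabla^2L_u(y)=\frac{\rho^2}{1-\rho^2}\,\mathbb E\big[\{L_t(\rho y+\sqrt{1-\rho^2}g')-1\}(g'g'^\top-I)\big].$$
At $y=g$, the left side has Frobenius norm $u^2Q_u(Z)^{1/2}$. For every matrix $A$ with $\|A\|_F=1$, hypercontractivity gives $\|g'^\top Ag'-\operatorname{tr}A\|_{\log p}\le C\log p$. Apply Hölder's inequality for each fixed $y$, and then average over $y=g$. This gives
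$$e^{\mathcal F(u)}\le\mathbb EQ_u(Z)^{1/2}\le C(\log p)^2\|L_t(g)-1\|_\nu.$$
By (A1), the same bound holds for $H(t)$ with a larger $C$.

Since $\|L_t(g)-1\|_2\le e^{t^2/2}\le p$, interpolation gives $\|L_t(g)-1\|_\nu\le e^2(2\tau)^{1-2/\log p}$. Together with $H(t)\ge p^{-1/2}$, this first shows that $\tau\ge1/p$ for large $p$. It then gives $\|L_t(g)-1\|_\nu\le C\tau$ and $H(t)\le C(\log p)^2\tau$. ∎

**Lemma 7** (Accumulation of the signal). *Let $S_k=t\sum_{i\le k}\epsilon_ix_{J_i}$. Suppose that $s\tau\ge p^c$ for a constant $c>0$. With probability tending to one over $S_s$,*
$$\mathbb E_g\log\Delta(g,S_s)\ge\log(s\tau^2)-C\sqrt{\log p}.$$

*Proof.* For fixed $g$, the function $\Delta(g,\cdot)$ is even and convex and vanishes at zero. Each of its positive sublevel sets is therefore the unit ball of a seminorm.

*Step 1: a short walk.* For $\chi\ge0$, we have $\mathbb E[\chi(g+S_1)/L_t(g+S_1)]=\mathbb E\chi(g)$. By induction, weighting by $\prod_{i\le k}L_t(g+S_i)^{-1}$ makes $g+S_k$ standard Gaussian. In particular,
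$$\mathbb E\prod_{i\le k}L_t(g+S_i)^{-1}=1. \tag{A6}$$

Take $k=\lceil12/\tau\rceil$. Suppose that $L_t(g)\le1-\tau/2$ and $\max_{i\le k}\Delta(g,S_i)\le\tau/4$. Then, for one of the two signs, the numbers $L_t(g\pm S_i)$, $i\le k$, have average at most $1-\tau/4$. Their product is then at most $(1-\tau/4)^k\le e^{-3}$. By (A6), symmetry and Markov's inequality, this has probability at most $2e^{-3}<1/10$.

Lemma 6 now shows that $\max_{i\le k}\Delta(g,S_i)>\tau/4$ with probability at least $1/10$. Lévy's inequality, conditionally on $g$, gives
$$\mathbb P\{\Delta(g,S_k)>\tau/4\}\ge1/20.$$

*Step 2: linear growth.* We use the following elementary fact. If events carrying nonnegative weights each have probability at least $a$, then with probability at least $a/2$ those that occur carry at least a fraction $a/2$ of the total weight.

Let $S^{(1)},\dots,S^{(d)}$ be independent copies of $S_k$. By this fact, $\sum_i\Delta(g,S^{(i)})>d\tau/160$ with probability at least $1/40$.

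Condition on $g$ and these copies, and attach new independent signs $\epsilon_i'$. The function $x\mapsto\cosh\sqrt x-1$ is superadditive on $[0,\infty)$. So, by Oleszkiewicz's inequality, for each $j$ we have
$$\cosh\Big(t\sum_i\epsilon_i'\langle x_j,S^{(i)}\rangle\Big)-1\ge\sum_i\{\cosh(t\langle x_j,S^{(i)}\rangle)-1\}$$
with probability at least $1/10$. Weight the $j$th event by its right side times $\ell_t(Z_j)$, and use the fact again. Since $\sum_i\epsilon_i'S^{(i)}$ has the law of $S_{dk}$,
$$\mathbb P\{\Delta(g,S_{dk})>x\}\ge1/800,\qquad x=d\tau/3200.$$

*Step 3: high probability.* Let $I=\lceil\log p\rceil$ and $d=\lfloor s/(kI)\rfloor$, so that $x\ge s\tau^2/(C\log p)$. Let $\mathcal G$ be the set of $g$ for which $\mathbb P\{\Delta(g,S_{dk})>x\mid g\}\ge1/1600$. Then $\mathbb P(g\in\mathcal G)\ge1/1600$.

Fix $g\in\mathcal G$. Split $S_s$ into $I$ independent copies of $S_{dk}$ and a remainder. The number $I'$ of copies outside $\{\Delta(g,\cdot)\le x\}$ is binomial with success probability at least $1/1600$. Randomize the signs of these copies and apply Kleitman's inequality. This gives
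$$\mathbb P\{\Delta(g,S_s)\le x\mid g\}\le\mathbb E(I'+1)^{-1/2}\le40/\sqrt I.$$
By Fubini's theorem and Markov's inequality, $\mathbb P_g\{\Delta(g,S_s)>x\}\ge1/3200$ with probability tending to one over $S_s$. The Poincaré inequality gives $\operatorname{Var}_g\log\Delta(g,S_s)\le t^2$. Chebyshev's inequality then yields $\mathbb E_g\log\Delta(g,S_s)\ge\log x-Ct$. ∎

## Appendix B: Proof of the main results

The ratios $c_j=\sigma_j/\hat\sigma_j$ are independent of $\xi_1,\dots,\xi_N$ and tend to one uniformly in probability. We may therefore apply Lemma 4 conditionally on them. With $w=\sqrt{N/m}\,v$, we have $T(t)=\Psi(1)$.

### B.1 Proof of Theorem 2.1

Here $w=0$. By Lemma 1, the first event in (1) has vanishing probability. For each of the finitely many $t\in\mathcal T$, Lemmas 4(a) and 5 give
$$|T(t)-1|\lesssim H(t)\lesssim p^{\delta/4}\hat H(t).$$
So the second event also has vanishing probability. ∎

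### B.2 Proof of Theorem 2.2

Let $t$ be the largest point of $\mathcal T$ not exceeding $\theta\sqrt{N/m}$. Since $N/m\to1$, (A1) gives $sH(t)\ge p^{7\delta/4-o(1)}$.

Put $S=\sqrt{N/m}\sum_jb_jx_j$, so that $w_j=\langle x_j,S\rangle$. Under $\pi$, $S$ is the walk $S_s$ of Lemma 7 multiplied by a number that is at least one. Such a multiplication does not decrease $\Delta(g,\cdot)$. Also,
$$\mathbb E_\pi\|w\|^2/p\le s\theta^2\|R\|_F^2/p^2\le2sH(t)^2\log p.$$
By Lemmas 6 and 7 and Markov's inequality, there is a set $\mathcal B$ with $\pi(\mathcal B)\to1$ on which
$$\exp\mathbb E\log\Delta(g,S)\ge p^{-o(1)}sH(t)^2,\qquad\|w\|^2/p\le sH(t)^2(\log p)^2.$$
This set involves the populations only through $R$.

Take any sequence $b\in\mathcal B$. By passing to subsequences, we may treat two cases separately. If $\|w\|_\infty>4\sqrt{\log p}$, Lemma 1 shows that the first event in (1) has probability tending to one.

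Otherwise Lemma 4 applies. For every $\eta>0$, with probability tending to one,
$$T(t)-1\ge H(t)\big\{p^{-\eta}sH(t)-p^\eta\sqrt{sH(t)}-p^\eta\big\}.$$
Hence $T(t)-1\gtrsim p^{7\delta/4}H(t)$.

In case (a), $f=0$. In case (b), $f=1/m\le1/s\le H(t)$ for large $m$. In both cases Lemma 5 gives $\hat H(t)\lesssim H(t)$. So the second event in (1) has probability tending to one. ∎

### B.3 Proof of Proposition 1

The Frobenius bound is in (A1). For the other lower bound, take $t=\theta$. By Lemma 6, it suffices to bound $\tau$ from below.

Let $u=\min(4r,1)$ and $\lambda=\sqrt{2u\log p}$. Let $d(y)$ be the distance from $y$ to the convex set $\mathcal K=\{y:\max_j|\langle x_j,y\rangle|\le\lambda\}$, and put $V=d^2/2$. This is the gain in the Lasso objective at penalty $\lambda$. The function $V$ is convex, and $y-\nabla V(y)\in\mathcal K$.

For $y\perp x_j$, the derivative of $z\mapsto V(y+zx_j)$ therefore lies in $[z-\lambda,z+\lambda]$. With convexity, this shows that the even part of this function has derivative at least $(z-\lambda)_+$ for $z\ge0$. Since $|Z_j+\theta|$ is stochastically larger than $|Z_j|$, conditioning on the component of $g$ orthogonal to $x_j$ gives
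$$\mathbb EV(g+\theta\epsilon_1x_j)-\mathbb EV(g)\ge\tfrac12\mathbb E\big[(|Z_j+\theta|-\lambda)_+^2-(|Z_j|-\lambda)_+^2\big]=p^{-(\sqrt u-\sqrt r)^2+o(1)}.$$
The average over $j$ of the left side equals $\mathbb E[(L_\theta(g)-1)(V(g)-\bar d^2/2)]$, where $\bar d=\mathbb Ed(g)$.

Šidák's inequality and Gaussian concentration give
$$(1-p^{-u})^p\le\mathbb P\{d(g)=0\}\le e^{-\bar d^2/2}.$$
So $\bar d\le2p^{(1-u)/2}$ for large $p$. Concentration of the 1-Lipschitz function $d$ then gives $\|V(g)-\bar d^2/2\|_{\log p}\le p^{(1-u)/2+o(1)}$. By Hölder's inequality and Lemma 6,
$$\tau\ge p^{-(\sqrt u-\sqrt r)^2-(1-u)/2-o(1)}=p^{-\gamma(r)-o(1)}.$$

Now let $R=I$ and $a=\min(2,r^{-1/2})$. For $t\le\theta$,
$$Q_t(Z)^{1/2}\le p^{-1}\Big\{\sum_j\ell_t(Z_j)^a\Big\}^{1/a},\qquad\mathbb E\ell_t(Z_j)^a\le e^{a(a-1)\theta^2/2}.$$
Jensen's inequality gives $H(\theta)\le p^{-1+1/a+(a-1)r}=p^{-\gamma(r)}$. ∎

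### B.4 Proof of Theorem 2.3

Put $\beta_j=\sqrt m\,b_j/\sigma_j$, $\mu_1(b)=-\Sigma_1\beta/n_1$ and $\mu_2(b)=\Sigma_2\beta/n_2$. Then $\mu_2-\mu_1=\Gamma\beta/m$, so $v=Rb$. The likelihood ratio with respect to zero means is
$$\exp\{\beta^\top(\bar Y-\bar X)-\beta^\top\Gamma\beta/(2m)\}.$$
Hence $\bar Y-\bar X$ is sufficient. After standardization, it has the law of $(\langle x_j,g+\sum_kb_kx_k\rangle)_{j\le p}$.

It remains to bound the total variation distance between the laws of $g$ and $g+S_s$, with $t=\theta$. Convolution does not increase total variation, so the laws of $g+S_{i-1}$ and $g+S_i$ are within distance $\tau$. The total distance is at most $s\tau$, and Lemma 6 gives $s\tau\le p^{o(1)}sH(\theta)\to0$. ∎

### B.5 Proof of Theorem 2.4

Let $\rho=m^{\eta/4}/s$ and $R=(1-\rho)I+\rho\mathbf 1\mathbf 1^\top$. Take $\Sigma_1=\Sigma_2=R/2$ and $\mu_2=-\mu_1=v/(2\sqrt m)$. By (A1), $sH(\theta)\ge s\rho=m^{\eta/4}$. We have
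$$v=(1-\rho)b+u\mathbf 1,\qquad u=\rho\theta\sum_i\epsilon_i.$$
With probability tending to one, $|u|\le m^{-1/2-\eta/5}$ and the locations are distinct. Condition on signs satisfying this bound and on the event that the locations are distinct.

We first compare the mixture over locations with the Gaussian model in which $v=u\mathbf 1$. As in B.4, the mean difference is sufficient. Let $b'$ have the same signs as $b$ and independently drawn distinct locations. Then $\mathbf 1^\top b=\mathbf 1^\top b'$, and $(1-\rho)R^{-1}=I-c\mathbf 1\mathbf 1^\top$ with $c>0$. So the chi-squared divergence satisfies
$$1+\chi^2=\mathbb E\exp\{(1-\rho)^2b^\top R^{-1}b'\}\le\mathbb E\exp\{\theta^2|\operatorname{supp}b\cap\operatorname{supp}b'|\}\le\exp(s^2p^{2r-1})\to1.$$
The last inequality is the standard comparison of a hypergeometric variable with a binomial one.

We now hide the remaining shift by contamination, as in Bahadur and Savage (1956). Let $\varepsilon=m^{-1-\eta/5}$. For $\mu=\pm u\mathbf 1/(2\sqrt m)$, replace the population $N(\mu,R/2)$ by the mixture that gives it weight $1-\varepsilon$ and gives weight $\varepsilon$ to the point $-(1-\varepsilon)\mu/\varepsilon$.

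Both new populations have mean zero. The added points have coordinates of absolute value at most $1/2$, so (A.1) holds with $\kappa=2$ and an absolute constant. The law of the data changes by at most $2m\varepsilon\to0$ in total variation. Thus each conditional alternative is within $o(1)$ of an admissible null distribution, uniformly in the signs. Averaging over the signs completes the proof. ∎

### B.6 Proof of Theorem 3.1

The proofs of Theorems 2.1 and 2.2 use only that the $D_l$ are iid and satisfy the stated conditions. Under the null hypothesis, $\mathbb ED_l=0$ for every contrast. Parts (a) and (b) follow, with a union bound over the finite family in (a).

For (c), take $\mu_k=c_k\Sigma_k\beta/n_k$, with $\beta$ as in B.4. Then $v=Rb$, the contrast $\sum_kc_k\bar X^{(k)}$ of the sample means is sufficient, and the argument of B.4 applies unchanged. ∎
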